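# INCREMENTAL CLUSTERING WITHOUT PHASES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Charikar, Chekuri, Feder, and Motwani proved that points arriving from a metric space can be kept in $k$ clusters, which may be merged but never split, with diameter and radius within a factor 8 of optimal, in $O(k\log k)$ amortized time per point. We give a short proof of this theorem by means of a two-step algorithm. Each point receives a parent and a number when it arrives, and neither is ever revised. The analysis consists of one application of the pigeonhole principle and one geometric series. The time per point is $O(k)$ in the worst case, using only lists. The same argument yields the randomized ratio $2e$ and a version that serves all values of $k$ at once.

**Key words.** incremental clustering, $k$-center, minimum diameter clustering, doubling algorithm, streaming algorithms.

**AMS subject classifications.** 68W25, 68W27, 68W40

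## 1. Introduction.

Points of a metric space arrive one at a time. They are to be kept in $k$ clusters of small diameter, and points that have been put together may never be separated. Charikar, Chekuri, Feder, and Motwani [2] introduced this problem for use in information retrieval. Their main theorem says that an efficient deterministic algorithm can stay within a factor 8 of the optimum. Our purpose is to give a simpler proof. We first recall the model and the known arguments.

**The Incremental Model.** Fix $k\ge1$ and a metric $d$, which can be evaluated in unit time. The *diameter* of a cluster is the largest distance between two of its points, and its *radius* is the largest distance from its center to one of its points. An *incremental algorithm* maintains a partition of the points seen so far into at most $k$ clusters. A new point either joins an existing cluster or opens its own. If it opens one when there are already $k$, two of the old clusters must be merged.

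At any given moment, OPT denotes the least possible maximum diameter in a partition of the points seen so far into at most $k$ clusters. An algorithm has *performance ratio* $c$ if its clusters always have diameter at most $c\cdot\mathrm{OPT}$. The ratio for the radius measure is defined in the same way, against the optimal radius. For a randomized algorithm, the input is fixed in advance and we bound the expectation of the maximum diameter or radius.

**Previous Work.** The Doubling Algorithm of [2] uses a common distance threshold, which is initialized from the first $k+1$ points and doubled from phase to phase. Each phase merges clusters along a threshold graph and then accepts new points. The ratio 8 is proved by carrying three invariants through these two stages [2, Theorem 3.5 and Corollary 3.6]. The time bound needs a heap of all distances between centers and a separate amortized analysis [2, Theorem 3.7].

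A second known proof treats all scales at once. It assigns each point an integer level, so that points of high level are far apart and every point but the highest is near a point of higher level. This is the approach of the oblivious algorithm in [2, Section 3.1] and of cover trees [1]. A particularly short account is the "basic algorithm" of Łącki, Haeupler, Grunau, Rozhoň, and Jayaram [7, Section 2.1]. These arguments are the closest to ours. They retain all the points, however, and do not give an update time bounded in terms of $k$. The versions in [2, 7] also assume a known bound on the distances.

In the offline setting, Dasgupta and Long [4] obtain ratio 8 by grouping the farthest-point traversal of Gonzalez [6] into levels and joining each point to the nearest point of a coarser level. The greedy trees of Chubet, Sheehy, and Sheth [3], also built offline, have unrounded edge lengths that shrink geometrically away from the root. If only the centers are maintained, and points may move freely between clusters, better ratios are known for the radius [5, 8].

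**Overview of Results.** In Section 2 we present the Halving Algorithm and prove that it has all the guarantees established in [2] for the Doubling Algorithm; see Figure 1.1. Section 2.1 treats the case where $k$ is not known. No earlier result is used in the proofs.

| Algorithm | Ratio | Randomized ratio | Time per point | Working memory |
|---|---|---|---|---|
| Doubling [2] | 8 | $2e$ | $O(k\log k)$ amortized | $O(k^2)$ |
| Oblivious tree [2] | 8 | $2e$ | no bound given | all points |
| Halving | 8 | $2e$ | $O(k)$ worst case | $O(k)$ |

FIG. 1.1. *The bounds proved in [2] and here. Each ratio holds for both diameter and radius.*

The two ingredients of the analysis are standard. The pigeonhole bound on OPT is that of [6], and a geometric sum along parent pointers appears in [2, 4, 7]. The random shift in the randomized version is taken from [2], where it is credited to [9].

Our contribution is an update rule that makes both ingredients immediate while looking only at the current centers. We have not found this rule in the literature. It replaces the common threshold by a separate number for each center, namely half the distance to its parent. There are then no phases, levels, or threshold graphs, and no initial scale to choose. Nothing has to be restored after a merge, and nothing has to be amortized.

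The simplification thus comes from changing the algorithm. For completeness, Appendix A derives the ratio of the Doubling Algorithm itself in the same terms. We do not treat the Clique Algorithm of [2], which attains ratio 6 for the diameter by solving an NP-hard problem in each phase. It would be interesting to know whether a rule as simple as ours can do better than 8.

## 2. The Halving Algorithm.

Each cluster has a *center*, which is one of its points. Each point $p$ is given a number $\rho(p)$, its *reach*, when it arrives. We say that $q$ *reaches* $p$ if $d(p,q)\le\rho(q)$.

DEFINITION 2.1. *The Halving Algorithm makes the first point a center of infinite reach. It handles each later point $p$ as follows.*

1. *Let the parent $\pi(p)$ be a nearest center among those that reach $p$. Make $p$ the center of a new cluster, with $\rho(p)=d(p,\pi(p))/2$.*
2. *If there are now $k+1$ centers, retire the one of smallest reach (the latest to arrive, in case of a tie) and merge its cluster into that of its parent.*

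By step 1, every point other than the first satisfies

$$d(p,\pi(p))\;=\;2\rho(p)\;\le\;\rho(\pi(p)).\tag{2.1}$$

The first point is never retired, so step 1 always finds a parent. A parent arrives before its child and has at least the same reach, so it cannot be retired before the child. Hence in step 2 the parent is still a center.

The algorithm obeys the incremental model. If step 2 retires the new point, that point has joined an existing cluster. Otherwise the new point has opened a cluster, and two old clusters have been merged.

LEMMA 2.2. *Every retired point $x$ has $\rho(x)\le\mathrm{OPT}$.*

*Proof.* Of the $k+1$ centers present when $x$ was retired, two lie in the same optimal cluster. Call them $p$ and $q$, where $p$ arrived later; then $q$ was a center when $p$ chose its parent. If $q$ reaches $p$, then $\rho(p)\le d(p,\pi(p))\le d(p,q)$. If it does not, then $\rho(q)<d(p,q)$. Since $x$ had the smallest reach, in both cases $\rho(x)\le d(p,q)\le\mathrm{OPT}$. □

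THEOREM 2.3. *In every metric space and at all times, the clusters of the Halving Algorithm have radius at most $4\,\mathrm{OPT}$, and hence diameter at most $8\,\mathrm{OPT}$.*

*Proof.* Let $x_0$ be a point that is not a center. The successive centers of the cluster containing it have been $x_0,x_1,\dots,x_m$, where $x_{i+1}=\pi(x_i)$ and $x_m$ is the present center. By (2.1), the reach at least doubles at each step of this path. Since $x_{m-1}$ is retired, Lemma 2.2 gives

$$d(x_0,x_m)\;\le\;\sum_{i=0}^{m-1}2\rho(x_i)\;\le\;2\rho(x_{m-1})\left(1+\tfrac12+\tfrac14+\cdots\right)\;\le\;4\,\mathrm{OPT}.\qquad\square$$

The following example on the line, which is not needed later, shows that the constant 8 is exact for this algorithm. Let $m\ge4$, $k=3m+1$, and $0<\epsilon<1$. Present $0$ and then $\pm a_1,\dots,\pm a_m$, where $a_j=4-2^{2-j}$. These points form two parent chains leading to $0$, and $\pm a_j$ has reach $2^{1-j}\le1$. Next, for $z=100,200,\dots,100m$, present the triple $z$, $z+2+2\epsilon$, $z+3+4\epsilon$. The first has reach above 45. The other two choose $z$ as their parent and have reach above 1.

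Exactly $k$ points have reach above 1, so they are never retired and are the final centers. The cluster of $0$ therefore has diameter $2a_m=8-2^{3-m}$. On the other hand, five unit intervals cover $0$ and the points $\pm a_j$, and two intervals of length $1+2\epsilon$ cover each triple. As $2m+5\le k$, we have $\mathrm{OPT}\le1+2\epsilon$.

We return to the general case and the radius measure.

COROLLARY 2.4. *The clusters of the Halving Algorithm always have radius at most 8 times the optimal radius.*

*Proof.* A clustering of radius $R$ has diameter at most $2R$, wherever its centers lie. Hence $4\,\mathrm{OPT}\le8R$. □

The direct implementation is already efficient.

THEOREM 2.5. *The Halving Algorithm takes $O(k)$ time per point in the worst case. Apart from the membership lists that form its output, it stores $O(k)$ points and numbers.*

*Proof.* Keep a list of the centers with their reaches and parents. Each of the two steps scans this list once, and a merge concatenates two linked membership lists. Retired points are never consulted. □

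Randomization changes only the definition of the reach. Choose $u$ uniformly from $[0,1)$ at the outset, and let $G=\{e^{j+u}:j\in\mathbb Z\}$. The *Randomized Halving Algorithm* takes $\rho(p)$ to be the largest element of $G$ strictly below $d(p,\pi(p))$, or $0$ if that distance is $0$.

THEOREM 2.6. *For the Randomized Halving Algorithm, the expected maximum radius is at most $e\cdot\mathrm{OPT}$. Its performance ratio is therefore $2e$ for both diameter and radius.*

*Proof.* In place of (2.1) we have

$$d(p,\pi(p))\;\le\;e\rho(p)\;\le\;\rho(\pi(p)).$$

This is trivial if the distance is $0$. Otherwise $e\rho(p)$ is the least element of $G\cup\{\infty\}$ that is at least $d(p,\pi(p))$, and $\rho(\pi(p))$ is one such element.

We still have $\rho(p)\le d(p,\pi(p))$, so the algorithm is well defined and Lemma 2.2 holds as before. If $\mathrm{OPT}=0$, every retired point has reach $0$ and all radii vanish. Otherwise let $g$ be the largest element of $G$ not exceeding OPT. Every retired point has reach at most $g$, so summing along the path as in Theorem 2.3 bounds every radius by

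$$eg\left(1+e^{-1}+e^{-2}+\cdots\right)=\frac{eg}{1-1/e}.$$

Since $\ln(\mathrm{OPT}/g)$ is uniform on $[0,1)$, we have $E[g]=\mathrm{OPT}\int_0^1e^{-t}\,dt=(1-1/e)\,\mathrm{OPT}$. This proves the first claim, and the two ratios follow as in the deterministic case. □

### 2.1. An oblivious version.

Suppose that $k$ is not given. Omit step 2, so that every earlier point is a candidate parent. Order the points by decreasing reach, with earlier arrivals first among equals. By (2.1), parents precede their children. For any $k$, define the *$k$-clustering* by taking the first $k$ points as centers and sending every other point to the first center on its path of parents. No bound on the distances is needed.

THEOREM 2.7. *The $k$-clusterings are nested. For each $k$, the $k$-clustering evolves as the incremental model requires and has performance ratio 8 for both diameter and radius.*

*Proof.* Assume that there are more than $k$ points, since otherwise all clusters are singletons. The $k$-clustering arises from the $(k+1)$-clustering by merging the cluster of the $(k+1)$st point into that of its parent. Thus the clusterings are nested.

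An arrival changes neither the parents nor the relative order of the old points. If the new point is not among the first $k$, it joins the cluster containing its parent. Otherwise it forms a singleton and displaces the former $k$th point, whose cluster merges into that of its parent.

Finally, the proof of Lemma 2.2, applied to the first $k+1$ points in the order, shows that the $(k+1)$st has reach at most OPT. The same is then true of every point that is not a center. The proofs of Theorem 2.3 and Corollary 2.4 now apply to the path from such a point to its center. □

With the randomized reach, the calculation in Theorem 2.6 gives ratio $2e$ for each $k$.

## Appendix A. The Doubling Algorithm.

The original algorithm can be analyzed by assigning reaches in hindsight. What follows is a rearrangement of the argument in [2], and nothing above depends on it.

Assume that the points are distinct. The first $k+1$ become centers, and $d_1$ is the least distance between them. Phase $i$ begins with $k+1$ centers and sets $d_{i+1}=2d_i$. The algorithm repeatedly picks an unprocessed center, lets it absorb the clusters of all other unprocessed centers within distance $2d_i$, and marks it as processed. Then, as long as there are at most $k$ centers, each new point is assigned to a center within distance $4d_i$ if there is one, and otherwise becomes a center. The next phase begins when there are $k+1$ centers.

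THEOREM A.1. *Whatever choices it makes, the Doubling Algorithm keeps every radius at most $4\,\mathrm{OPT}$. Its performance ratio is therefore 8 for both diameter and radius.*

*Proof.* When a center is absorbed or a new point is assigned in phase $i$, call it retired, give it reach $d_i$, and let its parent be the receiving center.

The $k+1$ centers that begin phase $i$ are pairwise at least $d_i$ apart. For $i=1$ this is the definition of $d_1$. For $i>1$, one of any closer pair would have been absorbed or assigned in phase $i-1$. Two of these centers share an optimal cluster, so every retired point has reach at most OPT.

Now follow the path $x_0,\dots,x_m$ from a retired point to its center. A center that receives points during a phase survives that phase, so $2\rho(x_{j-1})\le\rho(x_j)$ for $1\le j<m$. For these $j$, the point $x_j$ was absorbed as a center, so $d(x_j,x_{j+1})\le2\rho(x_j)$. Starting from $d(x_0,x_1)\le4\rho(x_0)$, induction gives

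$$d(x_0,x_{j+1})\le4\rho(x_{j-1})+2\rho(x_j)\le4\rho(x_j).$$

Hence $d(x_0,x_m)\le4\rho(x_{m-1})\le4\,\mathrm{OPT}$. □
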